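# Matching Lower and Upper Bounds for Karhunen–Loève Approximations of the Law of Gaussian Suprema

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian process bootstrap simulates a supremum from the first $N$ terms of a Karhunen–Loève expansion, computed with respect to a reference measure. We determine how accurate this step can be made by choosing that measure. We consider centered, sample-continuous Gaussian processes on compact metric spaces and measure the error by the 1-Wasserstein distance between the laws of the supremum norms. The benchmark is the best $m$-term truncation of any expansion with independent standard normal coefficients. For $m\ge3$ and $N\ge 2m$, the worst-case ratio of the error under the best measure to the benchmark exceeds one by a quantity of exact order $\sqrt{mN}/(N-2m+1)$. For $N\le 2m-5$ this ratio is infinite. For the expected uniform distance between sample paths, in contrast, $(1+\varepsilon)m$ terms give a ratio $O(\varepsilon^{-3/2})$ for $0<\varepsilon\le 1$. The measures behind the upper bounds depend on the process. A stationary example shows that the uniform measure can need almost quadratically more terms than a good one. The same example refutes a dimension-free comparison inequality that has been used to bound the truncation error.

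## 1 Introduction

### 1.1 Approximating the law of a Gaussian supremum with finitely many terms

This paper studies the truncation step of the Gaussian process bootstrap of Giessing (2023). Let $Z=\{Z(f):f\in\mathcal F\}$ be a centered Gaussian process with continuous sample paths on a compact metric space $\mathcal F$. Throughout, "process" has this meaning, and $\|Z\|_{\mathcal F}=\sup_f|Z(f)|$. Let $H$ be a separable Hilbert space of centered, jointly Gaussian variables that contains every $Z(f)$, and write $\|\cdot\|_2$ for its norm.

For a finite-dimensional subspace $V\subset H$, let $P_V$ be the orthogonal projection and $P_V^\perp=I-P_V$. If $Z=\sum_k\xi_k\varphi_k$ is any expansion with independent standard normal $\xi_k$, then its first $m$ terms equal $P_VZ$ with $V=\mathrm{span}(\xi_1,\dots,\xi_m)$. We measure the truncation error in law and along sample paths:

$$
w(V):=\int_0^\infty\big|\mathbb P\{\|Z\|_{\mathcal F}\le s\}-\mathbb P\{\|P_VZ\|_{\mathcal F}\le s\}\big|\,ds,\qquad 
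\ell(V):=\mathrm E\|Z-P_VZ\|_{\mathcal F}.
$$

The first quantity is the 1-Wasserstein distance. It equals the absolute error of the simulated quantiles, averaged over all levels. The best that $m$ terms can achieve is

$$
w_m:=\inf_{\dim V\le m}w(V),\qquad \ell_m:=\inf_{\dim V\le m}\ell(V).
$$

A nonzero finite Borel measure $\mu$ on $\mathcal F$ defines the operator $C_\mu h=\int\langle h,Z(f)\rangle Z(f)\,d\mu(f)$ on $H$. Its eigenvectors are the Karhunen–Loève (KL) coefficients of $Z$ in $L_2(\mu)$. An *$N$-term KL space* is the span of orthonormal eigenvectors for the $N$ largest positive eigenvalues, or for all of them if there are fewer. Ties may be broken in any way.

Giessing (2023, Section 3.5) simulates $\|P_VZ\|_{\mathcal F}$ for such a space, with $\mu$ chosen for convenience. Two issues determine how far this procedure can be improved.

- *The reference measure.* The KL spaces change with $\mu$, whereas the target $\|Z\|_{\mathcal F}$ does not. So $\mu$ is a tuning parameter.
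- *The error criterion.* A KL space minimizes the mean squared error in $L_2(\mu)$. It is not evident that any $\mu$ makes it competitive for a supremum.

Let $\Lambda_w(m,N)$ be the smallest constant $\Lambda$ such that every process satisfies

$$
\inf\big\{w(V):V\text{ is an $N$-term KL space for some }\mu\big\}\le\Lambda\,w_m. \tag{1}
$$

We set $\Lambda_w(m,N)=\infty$ if there is no such constant, and define $\Lambda_\ell(m,N)$ in the same way. A lower bound on these constants applies to every rule for selecting $\mu$, even one that knows the covariance function exactly.

### 1.2 Contributions and overview of the results

Our main result, Theorem 5, states that for $m\ge3$,

$$
\Lambda_w(m,N)=\infty\quad\text{if }N\le 2m-5,\qquad\qquad \Lambda_w(m,N)-1\asymp\frac{\sqrt{mN}}{N-2m+1}\quad\text{if }N\ge 2m .
$$

Here and below, $\lesssim$ and $\asymp$ hide absolute constants. Theorem 6 shows that the factor two belongs to approximation in law: for sample paths, any fixed oversampling factor above one gives a bounded ratio.

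Section 2 contains the four finite-dimensional results behind these theorems. Section 3 treats general processes and constructs one measure that serves all truncation levels. Section 4 gives the consequences for the bootstrap and for interpolation. All proofs are in Appendices A–D.

## 2 Results for Gaussian processes on finite index sets

### 2.1 Four basic results

The first result is the source of the lower bounds. Given vectors $v_1,\dots,v_K$ in a Euclidean space $\mathcal Y$ and a subspace $R\subset\mathcal Y$, put

$$
D(R):=\sum_{i=1}^K\big(\|v_i\|_2-\|P_Rv_i\|_2\big).
$$

**Proposition 1 (An obstruction common to all measures).** *Let $m\ge3$ and suppose that $\Lambda_w(m,N)<\infty$. For any $v_1,\dots,v_K\in\mathcal Y$ and any subspace $U\subset\mathcal Y$ with $\dim U\le m-2$, there are a set $I\subset\{1,\dots,K\}$ and a subspace $R\subset\mathrm{span}\{v_i:i\in I\}$ such that*

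$$
|I|+\dim R\le N\qquad\text{and}\qquad D(R)\le\Lambda_w(m,N)\,D(U).
$$

**Remark 1 (Why a direction costs two terms).** The proof encodes a small multiple of $v_i$ as the difference of two values of a process. Both values contain a nuisance variable that has almost no effect on the law of the supremum. However, its variance is much larger than that of the difference. A measure that gives the pair enough weight to reveal $v_i$ must therefore spend another term on the part that the two values share.

The remaining results are upper bounds. In all three, $\mathcal F$ is finite and $U\subset H$ is any subspace with $\dim U\le m$. For $B\subset\mathcal F$ write $S_B=\mathrm{span}\{Z(f):f\in B\}$. For an integer $n\ge m$ put

$$
\kappa:=\frac{n+1}{n+1-m}.
$$

**Proposition 2 (Comparison of increments).** *There is a set $B$ with $|B|\le2n$ such that*

$$
\ell(S_B)\le\kappa\,\ell(U)\qquad\text{and}\qquad w(S_B)\le\frac{w(U)}{1-\sqrt{1-\kappa^{-2}}}.
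$$

The bound on $w$ has the correct order for $n\gg m$. For $n$ close to $m$ it is quadratic in $\kappa$, and a different argument does better.

**Proposition 3 (Comparison near the threshold).** *There is a set $B$ with $|B|\le 2n$ such that $w(S_B)\le6\kappa\,w(U)$.*

Both results select $n$ sums or differences of values of $Z$, at a cost of two points each. For the pathwise error, many differences can share one point.

**Proposition 4 (Sample paths with little oversampling).** *For every integer $k\ge1$ there is a set $B$ with $|B|\le(1+1/k)^2m$ such that $\ell(S_B)\lesssim k^{3/2}\ell(U)$.*

### 2.2 Relation to previous work

- *On selecting columns.* Proposition 3 uses the theorem of Guruswami and Sinop (2012), which extends the volume sampling of Deshpande et al. (2006). One family of vectors to which we apply Proposition 1 is a block version of the examples of Deshpande and Vempala (2006) and Boutsidis et al. (2014). Those examples restrict spans of selected columns. Proposition 1 makes them restrict the leading eigenspaces of every weighting of the index set.
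- *On maximal volumes.* Lemma A.2(i) follows the maximal-volume method of Goreinov and Tyrtyshnikov (2001). See Binev et al. (2011) for the factor $m+1$ at $n=m$, and Osinsky and Zamarashkin (2018) for oversampling. We claim no novelty for that lemma. We apply it to normalized increments, which gives control of suprema and not only of variances.
- *On Gaussian comparison.* The smooth maximum and the integration by parts in Proposition 3 are those of Chatterjee (2005). Proposition 4 relies on the majorizing measure theorem (Talagrand, 2014).

## 3 Approximation results for suprema of Gaussian processes

### 3.1 The law of the supremum

**Theorem 5 (Matching bounds for the Wasserstein error).** *Let $m,N\ge1$.*

*(i) If $N\le2m-5$, then $\Lambda_w(m,N)=\infty$.*

*(ii) There is an absolute constant $c>0$ such that, for $m\ge3$ and $N\ge2m$,*

$$
1+c\,\frac{\sqrt{mN}}{N-2m+1}\;\le\;\Lambda_w(m,N)\;\le\;1+36\,\frac{\sqrt{mN}}{N-2m+1}.
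$$

*The upper bound also holds for $m=1,2$.*

Thus the ratio is of order $m$ at $N=2m$, and it is bounded for $N\ge\lambda m$ with any fixed $\lambda>2$. For $m\ge3$ and $0<\varepsilon\le1$, a ratio of $1+\varepsilon$ requires a number of terms of exact order $m/\varepsilon^2$.

**Remark 2 (Standardization does not help).** The processes in the lower bounds have finite index sets and constant variance. So the obstruction persists for studentized processes.

### 3.2 Sample paths and a single reference measure

**Theorem 6 (Pathwise error).** *For $N\ge m\ge1$,*

$$
\Lambda_\ell(m,N)\lesssim\Big(\frac{N}{N-m+1}\Big)^{3/2}.
$$

*If $N\ge2m$, then also $\Lambda_\ell(m,N)\le(N+1)/(N-2m+1)$.*

Processes of rank $m$ show that $\Lambda_\ell(m,N)=\infty$ for $N<m$. The critical oversampling factor is therefore one for paths and two for laws. The upper bounds in both theorems remain valid if only measures with full support are allowed and ties are broken in the least favorable way.

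The measures used so far depend on $m$, on $N$ and on the error criterion. This dependence can be removed.

**Corollary 7 (One measure for all truncation levels).** *There is an absolute constant $C$ with the following property. For every process and every $\varepsilon\in(0,1]$ there is a probability measure $\mu$ with full support such that, for all $m\ge1$ and $N\ge Cm/\varepsilon^2$, every $N$-term KL space $V$ of $\mu$ satisfies*

$$
w(V)\le(1+\varepsilon)\,w_m\qquad\text{and}\qquad\ell(V)\le(1+\varepsilon)\,\ell_m .
$$

### 3.3 Relation to previous work

- *Optimal expansions.* Up to indexing and equivalence of moments, the $\ell_m$ are the approximation numbers used by Kühn and Linde (2002). They and Luschgy and Pagès (2009) study expansions that attain the optimal rate for particular processes. Corollary 7 shows that every process has a KL expansion that is optimal up to a constant factor in the error and in the number of terms. We know of no earlier lower bound that covers all reference measures.
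- *Sparsification.* De et al. (2024) and Nadimpalli (2026) approximate a Gaussian supremum by a maximum of finitely many shifted Gaussian variables. They bound the number of variables in terms of the required accuracy. Our bounds instead compare with the best truncation of the given process, and they allow no shifts.
- *Gaussian approximation.* Chernozhukov et al. (2026) and He and Cheng (2026) give sharp bounds for replacing the maximum of a standardized high-dimensional sum by a Gaussian maximum. That step precedes the truncation studied here.

## 4 Applications

### 4.1 The reference measure in the Gaussian process bootstrap

Conditionally on the data, Corollary 7 applies to any sample-continuous bootstrap process. It gives a reference measure that is nearly optimal among all series expansions, in the sense stated there. The next result shows that the most symmetric measure need not be a good one. Let $\varrho(V)$ be the Kolmogorov distance between the laws of $\|Z\|_{\mathcal F}$ and $\|P_VZ\|_{\mathcal F}$.

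**Proposition 8 (Failure of the uniform measure).** *Let $N=N_m\ge1$ satisfy $N\log(2N)=o(m^2)$. There are stationary processes on finite abelian groups with the following properties as $m\to\infty$.*

*(i) The $N$-term KL space $V$ of the uniform measure is unique and $\varrho(V)\to1$. Nevertheless,*

$$
\frac{\sup_{f,g}\big|\mathrm{Cov}(Z(f),Z(g))-\mathrm{Cov}(P_VZ(f),P_VZ(g))\big|}{\mathrm{Var}(\|Z\|_{\mathcal F})}\to0. \tag{2}
$$

*(ii) The $(m+1)$-term KL space $V'$ of the uniform measure on a suitable subgroup satisfies $\varrho(V')\to0$.*

**Remark 3 (On the dimension-free comparison inequality).** Proposition 3 of Giessing (2023), which underlies the truncation bound of that paper, would bound $\varrho(V)$ by an absolute constant times the cube root of the ratio in (2). It is therefore false as stated. Its proof uses Lemma B.2 there, which omits the contribution to the second derivative of the maximum norm from points where two coordinates tie. The weights $\pi(v)$ in our proof of Proposition 3 are a smoothed version of this contribution. Vijaykumar (2026) had already observed that the variance-based anti-concentration inequality used in the same argument fails in general.

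### 4.2 Interpolation of Gaussian processes

The process $P_{S_B}Z$ is the kriging interpolant of $Z$ from its values on $B$.

**Corollary 9 (Function values versus linear functionals).** *Theorems 5 and 6 remain true if the $N$-term KL spaces in the definitions of $\Lambda_w$ and $\Lambda_\ell$ are replaced by the spaces $S_B$ with $|B|\le N$.*

In particular, for the expected uniform error of any process, $2m$ well-chosen function values are as good as $m$ arbitrary linear functionals, up to an absolute constant. Novak and Woźniakowski (2011) survey the corresponding average-case results for $L_2$ and raise the question for other norms.

## 5 Conclusion

We have found the order of the unavoidable loss in KL truncation for the law of a Gaussian supremum. Three limitations remain.

- *Undecided cases.* Theorem 5 does not decide whether $\Lambda_w(m,N)$ is finite for $2m-4\le N\le2m-1$. We do not know whether the exponent $3/2$ in Theorem 6 is optimal.
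- *Metric and benchmark.* The matching bounds concern the Wasserstein distance, not the Kolmogorov distance. The benchmark consists of truncations, so it excludes proxies that are rescaled or shifted afterwards.
- *Computation.* The good measures are built from nearly optimal subspaces and put most of their mass on a few points. We prove that they exist, but give no efficient algorithm.

## Appendix A. Auxiliary results

### A.1 Standard facts on Gaussian processes

For a process $Y$ with values in $H$, the processes $P_VY$ and $P_V^\perp Y$ are independent and centered. Jensen's inequality gives

$$
\mathrm E\|P_VY\|_{\mathcal F}\vee\mathrm E\|P_V^\perp Y\|_{\mathcal F}\le\mathrm E\|Y\|_{\mathcal F}. \tag{A.1}
$$

By Anderson (1955), adding an independent centered Gaussian process makes the supremum norm stochastically larger. Hence

$$
w(V)=\mathrm E\|Z\|_{\mathcal F}-\mathrm E\|P_VZ\|_{\mathcal F}\le\ell(V). \tag{A.2}
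$$

Both errors decrease when $V$ is enlarged. Replacing $V$ by its projection onto the closed span of $Z$ increases the covariance of $P_VZ$ in the positive semi-definite order. So $w_m$ and $\ell_m$ do not depend on the ambient space $H$.

We use two further theorems on centered Gaussian processes indexed by a finite set $T$.

*Sudakov–Fernique inequality* (Adler and Taylor, 2007, Theorem 2.2.3). If $\|X_t-X_{t'}\|_2\le\|Y_t-Y_{t'}\|_2$ for all $t,t'$, then $\mathrm E\max_tX_t\le\mathrm E\max_tY_t$.

*Majorizing measure theorem* (Talagrand, 2014, Theorem 2.4.1). There are partitions $\mathcal P_j$ of $T$, $j\ge0$, with $|\mathcal P_j|\le2^{2^j}$ and

$$
\max_t\sum_{j\ge0}2^{j/2}\,\mathrm{diam}\,A_j(t)\lesssim\mathrm E\max_tX_t .
$$

Here $A_j(t)$ is the cell of $\mathcal P_j$ containing $t$, and diameters refer to $\|X_t-X_{t'}\|_2$.

### A.2 Selecting vectors

The volume of a list of vectors is the square root of its Gram determinant. The empty list has volume one. In this subsection $\dim U\le m$.

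**Lemma A.1.** *If each of $y_1,\dots,y_p\in H$ has distance at least $h>0$ from the span of the others, then $h(p-m)\le\sum_i\|P_U^\perp y_i\|_2$.*

*Proof.* Let $S$ be their span. The biorthogonal vectors $y_i^*\in S$ have norms at most $1/h$. Let $\Pi$ project onto $S\cap U^\perp$. Then

$$
p-m\le\mathrm{tr}\,\Pi=\sum_i\langle\Pi y_i,y_i^*\rangle\le h^{-1}\sum_i\|P_U^\perp y_i\|_2 .\qquad\square
$$

**Lemma A.2.** *Let $\mathcal V\subset H$ be finite and $n\ge m$.*

*(i) There is a space $V$, spanned by at most $n$ elements of $\mathcal V$, with $\|P_V^\perp v\|_2\le\kappa\|P_U^\perp v\|_2$ for all $v\in\mathcal V$.*

*(ii) (Guruswami and Sinop, 2012.) For any weights $\pi(v)\ge0$ there is a space $V$, spanned by at most $n$ elements of $\mathcal V$, with $\sum_v\pi(v)\|P_V^\perp v\|_2^2\le\kappa\sum_v\pi(v)\|P_U^\perp v\|_2^2$.*

*Proof.* (i) We may assume that $\mathcal V$ spans more than $n$ dimensions. Fix $\eta>0$ and divide each $v$ by $\|P_U^\perp v\|_2+\eta$. Choose $n$ rescaled vectors of maximal volume, and let $V$ be their span.

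Suppose another rescaled vector has distance $h>0$ from $V$. The volume of these $n+1$ vectors equals the distance of any one of them from the span of the rest, times the volume of the rest. By maximality, all these distances are at least $h$. Lemma A.1 gives $h\le\kappa$, so $\|P_V^\perp v\|_2\le\kappa(\|P_U^\perp v\|_2+\eta)$ for all $v$. There are finitely many candidates for $V$, so we may let $\eta\downarrow0$.

(ii) Multiply each $v$ by $\sqrt{\pi(v)}$. We may assume that the resulting list spans more than $n$ dimensions. Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of its Gram matrix, and let $e_p$ be their $p$th elementary symmetric polynomial. Then $e_p$ is the sum of the squared volumes of all sublists of length $p$.

Draw a sublist of length $n$ with probability proportional to its squared volume. The expected sum of squared distances to its span is $(n+1)e_{n+1}/e_n$. Each monomial of $e_{n+1}$ contains at least $n+1-m$ indices above $m$, so

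$$
(n+1-m)\,e_{n+1}\le e_n\sum_{j>m}\lambda_j .
$$

Finally, $\sum_{j>m}\lambda_j$ is the least possible sum of squared distances to an $m$-dimensional subspace. $\square$

### A.3 From points to reference measures

**Lemma A.3.** *Let $B\subset\mathcal F$ be finite and nonempty, and let $\eta>0$. There is $\tau>0$ with the following property. If $\mu(\mathcal F\setminus B)\le\tau\min_{f\in B}\mu\{f\}$ and $N\ge|B|$, then every $N$-term KL space $V$ of $\mu$ satisfies*

$$
w(V)\le w(S_B)+\eta\qquad\text{and}\qquad\ell(V)\le\ell(S_B)+\eta .
$$

*Proof.* Put $S=S_B$ and $\sigma=\sup_f\|Z(f)\|_2$. The space $V$ minimizes the integrated squared residual among spaces of dimension at most $N$. Hence, for $f\in B$,

$$
\mu\{f\}\,\|P_V^\perp Z(f)\|_2^2\le\int\|P_S^\perp Z(g)\|_2^2\,d\mu(g)\le\sigma^2\mu(\mathcal F\setminus B).
$$

Since $\mu\ne0$, we have $\mu\{f\}>0$, and so $\|P_V^\perp Z(f)\|_2\le\sigma\sqrt\tau$. Fix an orthonormal basis $(\xi_k)$ of $S$. If $\tau$ is small enough, then $\sigma\sum_k\|P_V^\perp\xi_k\|_2\le\eta$. Consequently, both processes

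$$
P_V^\perp P_SZ(f)=\sum_k\langle Z(f),\xi_k\rangle P_V^\perp\xi_k,\qquad P_SP_V^\perp Z(f)=\sum_k\langle Z(f),P_V^\perp\xi_k\rangle\xi_k
$$

have expected supremum norm at most $\eta$. By (A.1),

$$
\ell(V)\le\mathrm E\|P_V^\perp P_S^\perp Z\|_{\mathcal F}+\eta\le\ell(S)+\eta
$$

and

$$
\mathrm E\|P_VZ\|_{\mathcal F}\ge\mathrm E\|P_SP_VZ\|_{\mathcal F}\ge\mathrm E\|P_SZ\|_{\mathcal F}-\eta .
$$

Now use (A.2). $\square$

## Appendix B. Proofs of the results in Section 2

### B.1 Proof of Proposition 1

**The processes.** Regard $\mathcal Y$ as a space of Gaussian variables. Let $\gamma_1,\gamma_2,\eta_1,\dots,\eta_K$ be independent standard normal variables, independent of $\mathcal Y$. Let $\mathcal X$ be their span and $H=\mathcal X\oplus\mathcal Y$. Since $H$ is finite-dimensional, convergence in $H$ implies almost sure convergence. Put

$$
a_i=\gamma_1\cos(\pi i/K)+\gamma_2\sin(\pi i/K),\qquad\mathcal A=\mathrm{span}\{a_1,\dots,a_K\},\qquad\alpha=\mathrm E\max_i|a_i| .
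$$

The maximizer $i^*$ of $|a_i|$ is almost surely unique. By rotation invariance, it is uniform on $\{1,\dots,K\}$.

For $M=1,2,\dots$ let $x_i=Ma_i+\eta_i$ and $\delta_M=\mathrm E\max_i|x_i|-M\alpha\ge0$. The difference $\max_i|x_i|-M\max_i|a_i|$ is bounded in absolute value by $\max_i|\eta_i|$. It converges to $\mathrm{sign}(a_{i^*})\eta_{i^*}$, which has mean zero. Hence $\delta_M\to0$. Set $\epsilon=\epsilon_M=\sqrt{\delta_M}+1/M$, so that $\epsilon\to0$ and $\delta_M=o(\epsilon)$. On $\mathcal F=\{1,\dots,K\}\times\{+,-\}$ define

$$
Z(i,\pm)=x_i\pm\epsilon v_i .
$$

For every orthogonal projection $P$ we have $\|PZ\|_{\mathcal F}=\max_i(|Px_i|+\epsilon|Pv_i|)$.

**Expansion of the expected supremum.** Put $c_K=\sqrt{2/\pi}/K$. Evaluating the maximum at $i^*$ gives, for every subspace $R\subset\mathcal Y$,

$$
\mathrm E\|P_{\mathcal A\oplus R}Z\|_{\mathcal F}\ge M\alpha+\epsilon c_K\sum_i\|P_Rv_i\|_2 . \tag{B.1}
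$$

Conversely, let orthogonal projections $P_M$ converge to a projection $P$ whose range contains $\mathcal A$. We claim that

$$
\mathrm E\|P_MZ\|_{\mathcal F}\le M\alpha+\epsilon c_K\sum_i\|Pv_i\|_2+o(\epsilon). \tag{B.2}
$$

Let $i_M$ maximize $|P_Mx_i|+\epsilon|P_Mv_i|$. By (A.1), the left side of (B.2) is at most $M\alpha+\delta_M+\epsilon\,\mathrm E|P_Mv_{i_M}|$. After division by $M$, the quantities being maximized converge to $|a_i|$. So almost surely $i_M=i^*$ for all large $M$, and dominated convergence gives $\mathrm E|P_Mv_{i_M}|\to\mathrm E|Pv_{i^*}|$. Each $Pv_i$ is orthogonal to $\mathcal A$, and hence independent of $i^*$. This proves (B.2).

Use (B.2) with the identity projection, and (B.1) with $R=\mathcal Y$ and $R=U$. Together with (A.1) and (A.2), this gives

$$
\mathrm E\|Z\|_{\mathcal F}=M\alpha+\epsilon c_K\sum_i\|v_i\|_2+o(\epsilon),\qquad w_m\le w(\mathcal A\oplus U)\le\epsilon c_KD(U)+o(\epsilon). \tag{B.3}
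$$

**Limits of KL spaces.** Write $\Lambda=\Lambda_w(m,N)$. For each $M$ choose a measure $\mu_M$ and an $N$-term KL space $V_M$ with

$$
w(V_M)\le\Lambda w_m+\epsilon^2 . \tag{B.4}
$$

Rescale $\mu_M$ so that the smallest retained eigenvalue equals one. With $P_M=P_{V_M}$ we then have

$$
P_M\preceq C_{\mu_M},\qquad\int\|P_M^\perp Z(f)\|_2^2\,d\mu_M(f)\le\dim H . \tag{B.5}
$$

Let $p_i$ be the total mass of the two points $(i,\pm)$. Pass to a subsequence along which $P_M\to P_V$ for some space $V$ with $\dim V\le N$, and along which each $p_i$ is either bounded or tends to infinity. Put

$$
I=\{i:p_i\to\infty\},\qquad R=P_{\mathcal Y}V .
$$

We establish three properties of this limit.

*(a) $R\subset\mathrm{span}\{v_i:i\in I\}$.* Let $y\in\mathcal Y$ be orthogonal to these vectors. By (B.5),

$$
\|P_My\|_2^2\le\langle C_{\mu_M}y,y\rangle=\epsilon^2\sum_{i\notin I}p_i\langle v_i,y\rangle^2\to0 .
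$$

So $y$ is orthogonal to $V$, and hence to $R$.

*(b) $|I|+\dim R\le N$.* For $i\in I$, apply the second part of (B.5) to the heavier of the points $(i,\pm)$. Since $\epsilon v_i\to0$, this gives $\|P_M^\perp x_i\|_2\to0$. Moreover, $\|\sum_ic_ix_i\|_2^2\ge\sum_ic_i^2$ for all coefficients $c_i$. So $\mathrm{span}\{x_i:i\in I\}$ is an $|I|$-dimensional subspace of $\mathcal X$, and $P_M^\perp$ tends to zero uniformly on its unit sphere. Any limit of these subspaces lies in $V\cap\mathcal X$. Therefore $\dim R=\dim V-\dim(V\cap\mathcal X)\le N-|I|$.

*(c) $\mathcal A\subset V$.* By (B.3) and (B.4), $w(V_M)\to0$. Dividing (A.2) by $M$ gives $\mathrm E\max_i|P_Va_i|=\mathrm E\max_i|a_i|$. Consider the independent Gaussian vectors $X=(P_Va_i)_i$ and $Y=(P_V^\perp a_i)_i$. The expression

$$
\|X+Y\|_\infty+\|X-Y\|_\infty-2\|X\|_\infty
$$

is nonnegative and has mean zero. By continuity it vanishes on the product of the supports of $X$ and $Y$. Taking $X=0$ shows that $Y=0$.

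**Conclusion.** By (c), inequality (B.2) applies to $P_M$. Since $V\subset\mathcal X\oplus R$, we have $\|P_Vv_i\|_2\le\|P_Rv_i\|_2$. With (B.3) this gives $w(V_M)\ge\epsilon c_KD(R)-o(\epsilon)$. Insert this and the bound on $w_m$ from (B.3) into (B.4), divide by $\epsilon c_K$, and let $M\to\infty$. We obtain $D(R)\le\Lambda D(U)$. $\square$

### B.2 Proof of Proposition 2

Let $T=\{\pm Z(f):f\in\mathcal F\}$, so that $\|Z\|_{\mathcal F}=\max_{t\in T}t$. Apply Lemma A.2(i) to $\mathcal V=T-T$. The resulting space $V$ is contained in some $S_B$ with $|B|\le2n$, so it suffices to bound the errors of $V$. The Sudakov–Fernique inequality gives $\ell(V)\le\kappa\ell(U)$.

Next put $s=\sqrt{1-\kappa^{-2}}$ and $A=P_V+sP_V^\perp=(1-s)P_V+sI$. For $v\in T-T$,

$$
\|Av\|_2^2=\|v\|_2^2-\kappa^{-2}\|P_V^\perp v\|_2^2\ge\|P_Uv\|_2^2 .
$$

By the Sudakov–Fernique inequality and the triangle inequality,

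$$
\mathrm E\|P_UZ\|_{\mathcal F}\le\mathrm E\|AZ\|_{\mathcal F}\le(1-s)\,\mathrm E\|P_VZ\|_{\mathcal F}+s\,\mathrm E\|Z\|_{\mathcal F}.
$$

By (A.2), this says that $(1-s)w(V)\le w(U)$. $\square$

### B.3 Proof of Proposition 3

Let $T$ be as in Section B.2. Identify the span of $T$ and $U$ with a Euclidean space, so that the random variable $t$ becomes $\langle t,g\rangle$ for a standard normal vector $g$. For $\beta>0$ put

$$
\Phi(x)=\beta^{-1}\log\sum_{t\in T}e^{\beta\langle t,x\rangle}.
$$

This function is convex and differs from $\max_t\langle t,x\rangle$ by at most $\beta^{-1}\log|T|$. Its Hessian is $\frac\beta2\sum_{t,t'}q_tq_{t'}(t-t')(t-t')^\top$, where $q_t=e^{\beta(\langle t,x\rangle-\Phi(x))}$.

Let $A=P_U+\frac12P_U^\perp$. Then $\mathrm E\nabla^2\Phi(Ag)=\sum_{v\in T-T}\pi(v)vv^\top$ for some weights $\pi(v)\ge0$. For every symmetric matrix $Q$, convexity and Gaussian integration by parts give

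$$
\mathrm E\Phi(Qg)-\mathrm E\Phi(Ag)\ge\mathrm E\langle\nabla\Phi(Ag),(Q-A)g\rangle=\sum_v\pi(v)\langle Av,(Q-A)v\rangle . \tag{B.6}
$$

Set $\Delta=\mathrm E\Phi(g)-\mathrm E\Phi(Ag)$ and $a=\sum_v\pi(v)\|P_U^\perp v\|_2^2$. By (B.6) with $Q=I$ and by Jensen's inequality,

$$
a/4\le\Delta\le\mathrm E\Phi(g)-\mathrm E\Phi(P_Ug).
$$

Choose $V$ by Lemma A.2(ii), so that $b:=\sum_v\pi(v)\|P_V^\perp v\|_2^2\le\kappa a$. We have

$$
\langle Av,(P_V-A)v\rangle=\tfrac14\|P_U^\perp v\|_2^2-\|P_V^\perp v\|_2^2+\tfrac12\langle P_U^\perp v,P_V^\perp v\rangle .
$$

Hence (B.6) with $Q=P_V$ and the Cauchy–Schwarz inequality yield

$$
\mathrm E\Phi(g)-\mathrm E\Phi(P_Vg)\le\Delta-\tfrac a4+b+\tfrac12\sqrt{ab}\le\Delta+\big(\tfrac32\kappa-\tfrac14\big)a\le6\kappa\Delta .
$$

There are finitely many candidates for $V$, so one of them occurs along a sequence $\beta\to\infty$. It satisfies $w(V)\le6\kappa w(U)$ and lies in some $S_B$ with $|B|\le2n$. $\square$

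### B.4 Proof of Proposition 4

If $\ell(U)=0$, then at most $m$ values of $Z$ span all the others, and the claim follows. Otherwise rescale so that $\ell(U)=1/3$. Let $T=\{Z(f):f\in\mathcal F\}$ and $\rho(t,t')=\|P_U^\perp(t-t')\|_2$. For $t\in T$ we have $\|P_U^\perp t\|_2\le\sqrt{\pi/2}\,\ell(U)\le1/2$.

Apply the majorizing measure theorem to $(P_U^\perp t)_{t\in T}$, and put $r_j(t)=\mathrm{diam}_\rho A_j(t)\vee2^{-j}$. Then

$$
2^{-j}\le r_j(t)\le1,\qquad\max_t\sum_{j\ge0}2^{j/2}r_j(t)\lesssim1 . \tag{B.7}
$$

Fix $J$ with $|T|\le2^{2^J}$, and put $b=k+1$.

**A penalized volume.** A *single* is a vector $t/b$ with $t\in T$. A *star* consists of a radius $r\in\{r_j(t):j\le J,\ t\in T\}$, a center $t_0\in T$, and leaves $t_1,\dots,t_i\in T$ with $i\ge1$ and $\rho(t_l,t_0)\le r$. Its vectors are $(t_l-t_0)/(br)$ for $1\le l\le i$.

A *configuration* is a collection of singles and stars whose vectors are linearly independent. Its *score* is the volume of all its vectors, multiplied by $(r/2)^k$ for each star of radius $r$. There are finitely many configurations, including the empty one. Take one with maximal score. Let $p$ be the number of its vectors and $V$ their span.

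**Counting points.** Each vector of the configuration has distance at least one from the span of the others, since otherwise deleting it would raise the score. Each also has distance at most $1/b$ from $U$. Lemma A.1 gives $p-m\le p/b$, that is, $p\le(1+1/k)m$.

Suppose a star of radius $r$ has $i<k$ leaves. The exterior product $\bigwedge_{l}(t_l-t_0)$ is a signed sum of the $i+1$ exterior products of $i$ points among $t_0,\dots,t_i$. By the triangle inequality, replacing the star with a suitable choice of $i$ singles multiplies the volume of the configuration by at least $r^i/(i+1)$. The score is then multiplied by at least

$$
\frac{r^i}{i+1}\Big(\frac2r\Big)^k\ge\frac{2^k}{k}>1,
$$

which is impossible. So there are at most $p/k$ stars. The configuration uses at most $p+p/k\le(1+1/k)^2m$ points, and their span contains $V$. It remains to show that $\ell(V)\lesssim k^{3/2}$.

**Covering the residuals.** Adding a single cannot raise the score, so $\|P_V^\perp t\|_2\le b$ for all $t\in T$.

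Fix $j\le J$, a cell $A\in\mathcal P_j$ and a point $t_0\in A$, and let $r=r_j(t_0)$. Choose $t_1,t_2,\dots\in A$, for as long as possible, so that each $P_V^\perp(t_i-t_0)$ has distance more than $2br$ from the span of its predecessors. After $i\ge1$ steps, adding this star would multiply the score by more than $2^i(r/2)^k\ge2^{i-k(j+1)}$. So the procedure stops after fewer than $k(j+1)$ steps.

It follows that $P_V^\perp(A-t_0)$ lies within distance $2br$ of a ball of radius $2b$ in a subspace of dimension less than $k(j+1)$. That ball has a $br$-net of size at most $(1+4/r)^{k(j+1)}\le2^{k(j+3)^2}$. Doing this for every cell gives maps $\phi_j:T\to H$, $0\le j\le J$, with

$$
\|P_V^\perp t-\phi_j(t)\|_2\le3b\,r_j(t),\qquad\log|\phi_j(T)|\lesssim k2^j .
$$

**Chaining.** Put $\phi_{-1}=0$, $\phi_{J+1}(t)=P_V^\perp t$ and $\Delta_j=\phi_j-\phi_{j-1}$. For $0\le j\le J+1$, the map $\Delta_j$ takes at most $\exp(Ck2^j)$ values, with $C$ absolute. A union bound on Gaussian tails shows that

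$$
W=\max_{j,t}\frac{|\Delta_j(t)|}{\sqrt{k2^j}\,\|\Delta_j(t)\|_2}
$$

satisfies $\mathrm EW\lesssim1$, where $0/0=0$. Moreover, $\|\Delta_0(t)\|_2\le4b$, and $\|\Delta_j(t)\|_2\le3b(r_j(t)+r_{j-1}(t))$ for $j\ge1$. By (B.7),

$$
\ell(V)\le\mathrm EW\cdot\sqrt k\,\max_t\sum_{j=0}^{J+1}2^{j/2}\|\Delta_j(t)\|_2\lesssim b\sqrt k\lesssim k^{3/2}.\qquad\square
$$

## Appendix C. Proofs of the results in Section 3

### C.1 Proof of the lower bounds in Theorem 5

Let $m\ge3$ and $r=m-2$, and suppose that $\Lambda=\Lambda_w(m,N)$ is finite. We apply Proposition 1 to three families of vectors. Within each family all vectors have the same norm, which justifies Remark 2.

**Below the threshold.** Let $v_1,\dots,v_r$ be orthonormal and let $U$ be their span. Then $D(U)=0$, so $D(R)=0$. This forces $|I|=\dim R=r$, and hence $N\ge2m-4$. Part (i) follows.

From now on let $N\ge2m$.

**Far above the threshold.** Take an orthonormal system $\{u_b\}\cup\{e_{bj}\}$ with $1\le b\le r$ and $1\le j\le L$. Put

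$$
s=\tfrac12\sqrt{r/N},\qquad v_{bj}=su_b+e_{bj},\qquad U=\mathrm{span}\{u_b\},\qquad K=rL .
$$

Then $D(U)=K(\sqrt{1+s^2}-s)$. Let $n_b$ count the elements of $I$ with first index $b$. The Gram matrix of the $v_{bj}$ dominates the identity. Hence, for $(b,j)\notin I$,

$$
\|P_Rv_{bj}\|_2^2\le\sum_{i\in I}\langle v_{bj},v_i\rangle^2=s^4n_b .
$$

Since $\sum_b\sqrt{n_b}\le\sqrt{rN}$, we obtain $D(R)\ge(K-N)\sqrt{1+s^2}-Ks/2$. Letting $L\to\infty$ gives

$$
\Lambda\ge\frac{\sqrt{1+s^2}-s/2}{\sqrt{1+s^2}-s}\ge1+\frac14\sqrt{\frac rN}. \tag{C.1}
$$

**Near the threshold.** Put $h=N-2r+1$ and $K=r+2h$. By Horn (1954), there is a real symmetric matrix with prescribed eigenvalues and diagonal whenever the former majorize the latter. So there is an orthogonal projection $\Pi$ of rank $r$ on $\mathbb R^K$ with constant diagonal $r/K$. Let $U$ be its range and $\Pi^\perp$ the complementary projection. With $e_i$ the standard basis, define

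$$
v_i=(L\Pi+\Pi^\perp)e_i,\qquad v_i^*=(L^{-1}\Pi+\Pi^\perp)e_i .
$$

These systems are biorthogonal. The $v_i$ have a common norm $\nu$. As $L\to\infty$, we have $\|\Pi v_i\|_2/\nu\to1$ and $\|v_i^*\|_2^2\to2h/K$. Therefore

$$
2\nu D(U)\to\mathrm{tr}\,\Pi^\perp=2h,\qquad 2\nu D(R)\ge\sum_i\|P_R^\perp v_i\|_2^2 .
$$

If $\dim R<r$, some unit vector $y\in U$ is orthogonal to $R$. The last sum is then at least $\sum_i\langle v_i,y\rangle^2=L^2$.

If $\dim R\ge r$, then $|I|\le N-r=r+h-1$, so more than $h$ indices lie outside $I$. For each of them $v_i^*$ is orthogonal to $R$, and hence $\|P_R^\perp v_i\|_2\ge1/\|v_i^*\|_2$. The sum is then at least $K/2-o(1)$.

Letting $L\to\infty$ gives

$$
\Lambda\ge\frac K{4h}\ge\frac{r}{4(N-2r+1)}. \tag{C.2}
$$

**Combining the bounds.** Let $x=N-2m+1\ge1$. Then $r\ge m/3$ and $N-2r+1=x+4\le5x$. If $x\le m/120$, then $N\le3m$, and (C.2) gives

$$
\Lambda-1\ge\frac m{120x}\gtrsim\frac{\sqrt{mN}}x .
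$$

Otherwise $N\le241x$, and (C.1) gives $\Lambda-1\gtrsim\sqrt{m/N}\gtrsim\sqrt{mN}/x$. $\square$

### C.2 Proofs of the upper bounds in Theorems 5 and 6

We first prove the bounds with the spaces $S_B$, $|B|\le N$, in place of KL spaces.

Let $\omega(\delta)$ be the expected supremum of $|Z(f)-Z(g)|$ over pairs at distance at most $\delta$. By sample continuity and dominated convergence, $\omega(\delta)\to0$ as $\delta\to0$. Apply (A.1) to the increments of $Z$. It shows that replacing $\mathcal F$ by a finite $\delta$-net changes $w(V)$ and $\ell(V)$ by at most $\omega(\delta)$, uniformly in $V$. Since the claims concern infima, we may assume that $\mathcal F$ is finite.

Let $N\ge2m$ and $n=\lfloor N/2\rfloor$. Then

$$
\kappa\le\frac{N+1}{N-2m+1},\qquad1-\kappa^{-2}\le\frac{2m}{n+1}\le\frac{4m}N .
$$

If $N\ge16m$, Proposition 2 gives the factor $1+4\sqrt{m/N}$ for $w$. If $N<16m$, then $6(N+1)\le9N\le36\sqrt{mN}$, and Proposition 3 gives the factor $36\sqrt{mN}/(N-2m+1)$. Both are at most the upper bound in Theorem 5. Proposition 2 also gives the second bound in Theorem 6.

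For the first bound in Theorem 6, take $k=\lfloor3m/(N-m+1)\rfloor+1$ in Proposition 4. Then $k\le4N/(N-m+1)$ and $|B|\le m+3m/k<N+1$.

Finally, we may assume that $B$ is nonempty. Apply Lemma A.3 to $\mu=\sum_{f\in B}\delta_f+\tau\nu$, where $\nu$ is any probability measure with full support. This transfers each bound to KL spaces, whatever the tie-breaking rule. $\square$

### C.3 Proof of Corollary 7

Call the dimension of the span of $Z$ its rank. If the rank is at most $m$, then every measure with full support gives zero error for $N\ge m$.

If the rank exceeds $m$, then $\ell_m\ge w_m>0$. To see this, let $\sigma=\sup_f\|Z(f)\|_2$ and $\dim V\le m$. For small $s$,

$$
\mathbb P\{\|P_VZ\|_{\mathcal F}\le s\}\ge\mathbb P\{\sigma^2\chi_m^2\le s^2\}\ge c_1s^m,\qquad\mathbb P\{\|Z\|_{\mathcal F}\le s\}\le c_2s^{m+1},
$$

with positive constants that do not depend on $V$. Integrating the difference near zero proves the claim.

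Consider each $j\ge0$ for which $2^j$ is less than the rank. By Section C.2, there is a set $B_j'$ of size $\lesssim2^j/\varepsilon^2$ with

$$
w(S_{B_j'})\le(1+\varepsilon/2)\,w_{2^j},\qquad\ell(S_{B_j'})\le(1+\varepsilon/2)\,\ell_{2^j}.
$$

Here we take the union of one set for each criterion. For the other $j$ let $B_j'$ be empty.

Let $B_j$ consist of $B_0',\dots,B_j'$ and the first $j+1$ points of a fixed dense sequence. Then $|B_j|\lesssim2^j/\varepsilon^2$. If $w_{2^j}>0$, take $\tau_j$ from Lemma A.3 for $B_j$ and $\eta=\varepsilon w_{2^j}/2$. Otherwise put $\tau_j=1$. Choose positive numbers $q_j$ that decrease so fast that $\sum_{i>j}q_i|B_i|\le\tau_jq_j$ for all $j$, and normalize

$$
\mu=\sum_{j\ge0}q_j\sum_{f\in B_j}\delta_f .
$$

This measure has full support and satisfies $\mu(\mathcal F\setminus B_j)\le\tau_j\min_{f\in B_j}\mu\{f\}$ for every $j$.

Given $m$, choose $j$ with $m\le2^j<2m$. For a large absolute constant $C$, the condition $N\ge Cm/\varepsilon^2$ implies $N\ge|B_j|\vee2^j$. If the rank is at most $2^j$, both errors vanish. Otherwise Lemma A.3 gives the result, because $w_{2^j}\le w_m$ and $w_{2^j}\le\ell_{2^j}\le\ell_m$. $\square$

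## Appendix D. Proofs of the results in Section 4

### D.1 Proof of Proposition 8

Put $L=(m+N\log(2N))^{1/2}$ and $M=\sqrt{mL}$. Then $L=o(M)$ and $M=o(m)$. On the group $\{-1,1\}^m\times\mathbb Z_N$ define

$$
Z(x,j)=Mg_0+2\sqrt N\,\eta_j+\sum_{i=1}^mx_ig_i ,
$$

where all $g_i$ and $\eta_j$ are independent standard normal variables. The covariance function is $M^2+4N\mathbf 1\{j=j'\}+\sum_ix_ix_i'$, so $Z$ is stationary.

(i) Under the uniform probability measure, the covariance operator has eigenvalue $M^2+4$ on the constants. It has eigenvalue $4$ on the $(N-1)$-dimensional space of centered functions of $j$, and eigenvalue $1$ on the span of $x_1,\dots,x_m$. Its other eigenvalues are zero. Hence $P_VZ(x,j)=Mg_0+2\sqrt N\eta_j$. Writing $Y=\|P_VZ\|_{\mathcal F}$, we have

$$
\|Z\|_{\mathcal F}=Y+\sum_{i=1}^m|g_i|,\qquad\mathrm E\big(Y-M|g_0|\big)^2\le4N\,\mathrm E\max_j\eta_j^2\lesssim L^2 .
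$$

So $Y/m\to0$ and $\|Z\|_{\mathcal F}/m\to\sqrt{2/\pi}$ in probability, which gives $\varrho(V)\to1$. The numerator in (2) equals $m$. By independence, the denominator is at least $\mathrm{Var}(Y)=(1-2/\pi+o(1))M^2$. Since $m/M^2=1/L\to0$, (2) follows.

(ii) For the uniform measure on $\{-1,1\}^m\times\{0\}$, the space $V'$ is spanned by $\zeta=Mg_0+2\sqrt N\eta_0$ and $g_1,\dots,g_m$. Thus $P_{V'}Z(x,j)=c_j\zeta+\sum_ix_ig_i$ with $c_0=1$ and $0<c_j\le1$. It follows that $\|P_{V'}Z\|_{\mathcal F}=|\zeta|+\sum_i|g_i|$.

Subtract $m\sqrt{2/\pi}$ and divide by $M$. Both $\|Z\|_{\mathcal F}$ and $\|P_{V'}Z\|_{\mathcal F}$ then converge in law to $|g_0|$. The limiting distribution function is continuous, so both convergences are uniform and $\varrho(V')\to0$. $\square$

### D.2 Proof of Corollary 9

The upper bounds were proved in Section C.2. By Lemma A.3, the infimum of $w$ over $N$-term KL spaces is at most its infimum over the spaces $S_B$ with $|B|\le N$. So the lower bounds of Theorem 5 carry over. $\square$
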